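# Compress or Control: Limits of Compression-Based Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Compress and Control (CNC) estimates values by sorting states into buckets according to return and action, compressing each bucket, and applying Bayes rule. We prove that accurate values limit how well the buckets can be compressed. For an irreducible aperiodic finite system with a consistent return model, and under a generic non-degeneracy condition, the bits saved over a memoryless code are asymptotically at most a constant times the value error. The linear dependence is tight. It follows that, for a fully exploring stationary policy and a consistent return model, almost every MDP makes CNC inconsistent with every sequential state code that is universal for Markov chains.

We also identify what a strong compressor computes instead. Take an MDP with positive transition probabilities and at least two actions, and add many irrelevant, temporally correlated pixels. Under persistent exploration, any code that nearly matches a simple previous-frame code makes CNC report, at most time steps, essentially the last return observed for each action. For every horizon, this yields MDPs in which ε-greedy CNC with any universal state code and a Dirichlet return model earns nearly the least reward that ε-greedy behavior permits.

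## 1 Introduction

A compressor can be turned into a classifier by training one copy on each class and asking which copy encodes a new input most cheaply (Frank, Chui and Witten 2000). Veness et al. (2015) carried this idea into reinforcement learning, with return-action pairs as the classes. They proved that their method, CNC, is consistent when its component models converge to certain stationary distributions, and verified this for two estimators. They also obtained good Atari controllers from several compressors. They left open both the analysis of on-policy control and the relationship to algorithmic information theory.

This invites a stronger theorem, in which the state model need only be a good compressor. We show that such a theorem is impossible. The states in a bucket come from a single trajectory, so a good compressor predicts each one from its predecessors. Different buckets were last updated at different times, and Bayes rule then compares predictions that rest on different information.

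We prove three things.

1. **A converse** (Theorems 1 and 2). With a stationary policy and a consistent return model, any saving over the memoryless rate in a non-degenerate bucket forces a proportional value error. Under full exploration this rules out every universal state code on almost every MDP.
2. **A description of the failure** (Theorem 3). In a positive MDP with a large autocorrelated background, a strong compressor makes an exploring CNC agent ignore the relevant part of the state and repeat the last return. The policy may change arbitrarily over time.
3. **Worst possible control** (Theorem 4). For every horizon there are MDPs with optimal average reward near 1 where ε-greedy CNC with any universal state code earns about ε/2. In the horizon-one example, the memoryless Dirichlet code earns about 1 − ε/2.

None of this contradicts the theorems of Veness et al. It shows that their hypothesis on the state model cannot be replaced by good compression, and generically excludes it.

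It helps to separate these results from two kinds of earlier negative result. In the first, the model is inadequate or the task is impossible. Grünwald and Langford (2007) show that Bayes and MDL classifiers can be inconsistent under misspecification, and Nobel (1999) shows that no classifier is consistent for all ergodic processes. Here the model may be the ideal compressor, and simple counting solves the task.

The second kind concerns temporal correlation. Žliobaitė et al. (2015) use the rule that repeats the last label as a baseline for stream classification. Misra et al. (2024) show that exogenous noise, in the sense of Efroni et al. (2022), can defeat representation learning from video. We borrow this noise model, and prove that a bound on code length alone forces CNC to become the repeat-the-last-label rule.

Among more recent work, Swerdlow, Dong and Finn (2026) learn values from return-conditioned generative models. Kim and Lee (2026) apply universal induction directly to returns, and prove asymptotic ε-optimality under a grain-of-truth condition. Theorem 4 shows that universal induction applied to CNC's buckets has no such guarantee. The cause differs from that of tabular counterexamples to Monte Carlo control (Oliviers and Vinnicombe 2026), since the tabular method succeeds in our horizon-one example.

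## 2 Background

We fix notation for decision processes and codes, then recall the CNC estimate. Logarithms are to base 2 unless written ln.

### 2.1 Markov Decision Processes

An MDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R$, and a kernel $\mu$. At step $t\ge1$ the agent sees $S_t$, chooses $A_t$, and receives $(S_{t+1},R_t)\sim\mu(\cdot\mid S_t,A_t)$. We call the MDP *positive* if $\mu(s',r\mid s,a)>0$ for all $s,a,s',r$.

The horizon-$m$ return is $Z_t=R_t+\dots+R_{t+m-1}$. Let $\mathcal Z$ be the set of sums of $m$ rewards, and $\Delta=\max\mathcal Z-\min\mathcal Z$. For a stationary policy $\pi$, the value $Q(s,a)$ is the expected return after taking $a$ in $s$.

If the state chain under $\pi$ is irreducible and aperiodic, then so is the snake chain
$$W_t=(S_t,A_t,R_t,\dots,A_{t+m-1},R_{t+m-1},S_{t+m})$$
on paths of positive probability (Brémaud 1999; Veness et al. 2015). We write $\nu$ for its stationary law and for the induced law of $(S_t,A_t,Z_t)$.

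### 2.2 Compression and Universality

A *coding distribution* $\rho$ assigns to each string $x$ nonnegative weights $\rho(y\mid x)$ whose sum over next symbols $y$ is at most 1. We put $\rho(x_{1:n})=\prod_i\rho(x_i\mid x_{<i})$. The code length is $-\log\rho(x_{1:n})$.

**Definition 1.** A coding distribution is *universal* if for every stochastic matrix $\Lambda$ on its alphabet, uniformly over strings,
$$-\log\rho(x_{1:n})\le-\sum_{i=2}^n\log\Lambda(x_{i-1},x_i)+o(n).$$

This only requires competing with first-order Markov chains. Let $\mathrm{KT}_0$ be the Dirichlet-multinomial estimator with parameters $1/2$. Its code length is within $O(\log n)$ of that of the best memoryless source (Krichevsky and Trofimov 1981). Let $\mathrm{KT}_1$ use a separate copy of $\mathrm{KT}_0$ for each preceding symbol. Then $\mathrm{KT}_1$ is universal, as is any mixture that includes it, such as Solomonoff's.

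### 2.3 Compression-Based Policy Evaluation

Step $t$ belongs to the *bucket* $C_t=(Z_t,A_t)$. CNC uses coding distributions $\rho_S$ on states and $\rho_Z$ on returns. For $c=(z,a)$, let
$$q_t^c(s)=\rho_S\big(s\mid (S_i: i\le t,\ C_i=c)\big),\qquad p_t^a(z)=\rho_Z\big(z\mid (Z_i:i\le t,\ A_i=a)\big),$$
with the subsequences in time order. The estimate based on the first $t$ returns is
$$\hat Q_t(s,a)=\frac{\sum_z z\,u_t^{z,a}(s)}{\sum_z u_t^{z,a}(s)},\qquad u_t^{z,a}(s)=p_t^a(z)\,q_t^{z,a}(s). \tag{1}$$
If the denominator vanishes, any value in $[\min\mathcal Z,\max\mathcal Z]$ may be used. An index $t\le0$ means no data. Returns arrive with a delay, so the estimate available when choosing $A_t$ is $\hat Q_{t-m}$.

We call $\rho_Z$ *consistent* if $p_t^a(z)\to\nu(z\mid a)$ in probability whenever $\nu(a)>0$. Veness et al. show that if also $q_t^c(s)\to\nu(s\mid c)$, then $\hat Q_t\to Q$ in probability.

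## 3 Compression versus Control

This section gives the general limitations. All proofs are in the appendix.

### 3.1 Overview

Both of our arguments use the fact that only one bucket is updated at each step. If the values are accurate before and after an update, the updated bucket cannot have changed its prediction much. A predictor that changes slowly cannot exploit short-range dependence. This gives the converse.

In the other direction, suppose each bucket exploits dependence fully. The most recently updated bucket then knows most about the current state, and in high dimension this advantage outweighs all other evidence.

### 3.2 A Converse for Policy Evaluation

Fix a stationary policy with an irreducible aperiodic state chain, and a bucket $c=(z,a)$ with $\nu(c)>0$. Put
$$\mathcal S_c=\{s:\nu(s\mid c)>0\},\qquad \gamma=\min_{s\in\mathcal S_c}|z-Q(s,a)|.$$
The bucket is *non-degenerate* if $\gamma>0$. Its expected saving per step over the optimal memoryless code is
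$$G_n=\frac1n\,\mathbb E\sum_{t\le n:\ C_t=c}\log\frac{q^c_{t-1}(S_t)}{\nu(S_t\mid c)} .$$
The value error and its average are
$$e_t=\max_{s:\,\nu(s,a)>0}|\hat Q_t(s,a)-Q(s,a)|,\qquad \bar e_n=\frac1n\sum_{t\le n}\mathbb E\,e_t .$$

**Lemma 1.** *Let $\zeta_t=\|p^a_t-\nu(\cdot\mid a)\|_1$. For every $t\geq 1$,*
$$\gamma\,\nu(z\mid a)\sum_{s\in\mathcal S_c}|q_t^c(s)-q_{t-1}^c(s)|\le e_t+e_{t-1}+\Delta(\zeta_t+\zeta_{t-1}).$$

Thus accuracy bounds the movement of the predictor. Mixing converts this into a bound on compression.

**Theorem 1.** *Let the policy be stationary with an irreducible aperiodic state chain, and let $c$ be a non-degenerate bucket. There is a constant $\kappa$, depending only on the MDP, policy, horizon and bucket, such that for every $\rho_S$ and every consistent $\rho_Z$,*
$$G_n\le\kappa\,\bar e_n+o(1).$$

In particular, consistent values imply $\limsup G_n\le0$. The code $\mathrm{KT}_0$ gives consistent values and has $G_n\to0$. So the best rate compatible with consistency is exactly the entropy of $\nu(\cdot\mid c)$ per entry.

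Non-degeneracy cannot simply be dropped. If the return is a function of the state and action, then any models with the correct supports give exact values. The next result shows that degeneracy is exceptional, and that there is almost always something to save.

**Theorem 2.** *Fix $\mathcal S,\mathcal A,\mathcal R$ with $|\mathcal S|,|\mathcal R|\ge2$, a horizon $m$, and a stationary policy with $\pi(a\mid s)>0$ everywhere. For Lebesgue-almost every kernel $\mu$, the following hold for every bucket and every consistent $\rho_Z$.*

*(a) Every universal $\rho_S$ has $\liminf\bar e_n>0$. Hence CNC is inconsistent.*

*(b) There are $\kappa_1,\kappa_2>0$ such that, for all $\lambda\in(0,1/2]$, the code*
$$\rho_S(s\mid x)=(1-\lambda)\mathrm{KT}_0(s\mid x)+\lambda\,\mathrm{KT}_1(s\mid x)$$
*has $\liminf G_n\ge\kappa_1\lambda$ and $\limsup\bar e_n\le\kappa_2\lambda$.*

Part (b) shows that the linear dependence in Theorem 1 is tight.

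### 3.3 Transformation

To see how large the error can be, we add an irrelevant background to an MDP.

Fix a positive *base MDP* with state set $\mathcal B$ and at least two actions. Fix also a stationary, irreducible, aperiodic chain $(\xi_t)_{t\ge0}$ on a finite set $\Xi$, such that $\xi_j$ and $\xi_0$ are dependent for every $j$. A pixel that flips with probability $1/4$ at each step is an example.

**Definition 2.** The MDP $\mathcal M_k$ has states $S_t=(B_t,X_t)$. The component $B_t$ and the rewards follow the base MDP. The *background* $X_t$ consists of $k$ independent stationary copies of $\xi_t$, which evolve independently of everything else. We write $P$ for the transition matrix of $X_t$.

We now drop stationarity of the policy. An agent is *$\eta$-exploring* if, given any history, it chooses each action with probability at least $\eta>0$.

Our benchmark is the *previous-frame code*. It encodes each return uniformly, and the first state in each bucket uniformly. It encodes each later state from its predecessor in the bucket, using
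$$\Lambda_k\big((b,x),(b',x')\big)=\frac1{|\mathcal B|}\sum_{j\ge1}\omega_jP^j(x,x'),\qquad \omega_j=\frac1{j(j+1)} .$$
Let $L_t^\circ$ be its cost for the pair $(Z_t,S_t)$. CNC's own cost is $L_t=-\log u^{C_t}_{t-1}(S_t)$. Our only assumption on the models will be
$$\mathbb E\sum_{t\le n}(L_t-L_t^\circ)\le\beta kn . \tag{2}$$
That is, they lose at most $\beta$ bits per pixel to the benchmark.

Three lemmas relate a bucket's prediction to its age. For $1\le j\le t$, let
$$\iota_{t,j}=-\log P^j(X_{t-j},X_t)$$
be the ideal cost of the background given a frame of age $j$. It is a sum of $k$ i.i.d. bounded variables with mean $h_j=H(\xi_j\mid\xi_0)$. The first lemma is a standard consequence of data processing (Cover and Thomas 2006).

**Lemma 2.** $h_1<h_2<h_3<\cdots$.

The second says that a bucket of age $j$ cannot do much better than $\iota_{t,j}$. It adapts the no-hypercompression argument of Barron (1985) to buckets whose contents depend on later rewards. Let $N=|\mathcal Z||\mathcal A|$ and
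$$Y_t=\sum_c\sum_{j=1}^t\omega_j\,2^{\iota_{t,j}}\sum_{b\in\mathcal B}q^c_{t-j}(b,X_t). \tag{3}$$

**Lemma 3.** *For every agent and every $\rho_S$, $\ \mathbb E\,Y_t\le2^mN$.*

The third says that under (2), the bucket being updated rarely does much worse. Let $\tau_t=t-i$, where $i<t$ is the latest index with $C_i=C_t$. Take $i=0$ if there is none.

**Lemma 4.** *For each $\beta>0$ there are $k_1,n_1$, depending only on $\beta$, $m$ and the sizes of $\mathcal B,\mathcal A,\mathcal Z,\Xi$, such that (2) with $k\ge k_1$ and $n\ge n_1$ implies*
$$\frac1n\sum_{t\le n}\mathbb E\,(L_t-\iota_{t,\tau_t})^+\le3\beta k .$$

### 3.4 Analysis

Let $\mathrm{Last}_t(a)$ be the latest completed return of action $a$. That is, $\mathrm{Last}_t(a)=Z_i$ for the largest $i\le t-m$ with $A_i=a$.

**Theorem 3.** *Fix a base MDP and a background chain as in Section 3.3, a horizon $m$, and $\eta,\delta\in(0,1)$. There are $\beta>0$, $k_0$ and $n_0$ with the following property. Let $k\ge k_0$ and $n\ge n_0$, let any $\eta$-exploring agent act in $\mathcal M_k$, and let $\rho_S,\rho_Z$ satisfy (2). Then, for an expected fraction at least $1-\delta$ of the steps $t\le n$, every $\mathrm{Last}_t(a)$ is defined and*
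$$\big|\hat Q_{t-m}\big((b,X_t),a\big)-\mathrm{Last}_t(a)\big|\le\Delta\,2^{-\beta k}\qquad\text{for all } b\in\mathcal B,\ a\in\mathcal A. \tag{4}$$

At these steps the estimate is essentially a single sample, however much data has been collected. It also essentially ignores $b$, the only part of the state that affects the rewards.

Take $\rho_Z=\mathrm{KT}_0$, whose total excess over the uniform code is $O(\log n)$. For large $k$, the theorem covers the following state models.

**Universal codes.** Definition 1 with $\Lambda=\Lambda_k$ gives (2) for all large $n$. For a Bayesian mixture that gives the benchmark a fixed positive weight, the required $n$ does not grow with $k$.

**Kolmogorov complexity.** Write states as binary strings and buckets as lists, and let $K$ be prefix complexity. Symmetry of information gives $K(xs)-K(x)=K(s\mid x,K(x))+O(1)$, with a constant independent of $k$ (Li and Vitányi 2008). Hence $2^{-[K(xs)-K(x)]-c_0}$ is a coding distribution for some constant $c_0$, and the factor $2^{-c_0}$ cancels in (1). Since $K(x)\le-\log\mathrm{KT}_1(x)+O(\log|x|)$, condition (2) holds for $k>c_0/\beta$ and all large $n$. So CNC collapses even with the ideal compressor.

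**A smoothed frequency estimator.** Use the uniform distribution for an empty bucket, and otherwise let
$$\rho_S(s\mid s_{1:\ell})=\frac1{\ell+1}\Big(\sum_{i\le\ell}\mathbf 1\{s_i=s\}+\frac1\ell\sum_{i\le \ell}\Lambda_k(s_i,s)\Big).$$
This ignores the order of the bucket. It is within $1/(\ell+1)$ of the frequency estimator, so it is eventually consistent in the setting of Veness et al. Yet it loses at most $2\log n$ bits per entry to the benchmark, so Theorem 3 applies throughout $n_0\le n\le2^{\beta k/4}$. Shuffling the buckets therefore need not prevent an exponentially long collapse.

The tolerance in (2) has the right order in $k$. The consistent code $\mathrm{KT}_0$ asymptotically spends only $O(k)$ bits per step in total.

## 4 On-policy Control

The *ε-greedy CNC agent* chooses a uniformly random action with probability $\varepsilon$, and otherwise maximizes $\hat Q_{t-m}(S_t,\cdot)$. Theorem 3 applies to it directly. To make it fail, we build an environment that punishes whichever action last did better.

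**Theorem 4.** *For every $m\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$ there is a positive MDP, with two actions and rewards in $[0,1]$, such that the following hold with $\rho_Z=\mathrm{KT}_0$.*

*(a) In every state, some action has expected reward at least $1-\delta$.*

*(b) For every universal $\rho_S$, the ε-greedy CNC agent has*
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E\,R_t\le\frac\varepsilon2+\delta .$$

*For $m=1$, the MDP consists of two base states and a background, and in addition:*

*(c) There is an action $a$ for which each agent in (b) has $|\hat Q_{t-1}(S_t,a)-Q(S_t,a)|\ge1-\delta$ on an expected fraction at least $1-\delta$ of the first $n$ steps, for all large $n$.*

*(d) With $\rho_S=\mathrm{KT}_0$, the limit inferior of the expected average reward is at least $1-\varepsilon/2-\delta$.*

By (a), every ε-greedy agent earns at least $\varepsilon/2-\delta$, whatever its estimates. So (b) is essentially the worst possible outcome. With $\varepsilon=1$ the policy is stationary, and (c) shows that the error in Theorem 2 can approach the whole range of returns, at the states actually visited.

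The base MDP for $m=1$ is a lamp, which the agent is paid to keep on. For a small $\alpha>0$, its transitions are:

| State | FLIP | WAIT |
|---|---|---|
| off (0) | turns on, reward $1$ | stays off, reward $\alpha$ |
| on (1) | turns off, reward $0$ | stays on, reward $1-\alpha$ |

With probability $\alpha$, a *glitch* instead draws the next base state and reward uniformly. This makes the MDP positive.

When the lamp is on, the last flip paid 1, so the agent flips it off. When the lamp is off, the last flip paid 0, so the agent waits.

## 5 Discussion and Limitations

Our results concern the estimator (1), with a separate coder for each bucket. We make no claim about models that share parameters across buckets, or that predict returns directly. We also require each coder's weights to sum to at most one, possibly after a common rescaling. Raw Lempel-Ziv length differences need not meet this requirement at a useful scale, and we draw no conclusion about the Atari experiments of Veness et al.

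The constant $\kappa$ in Theorem 1 depends on the mixing of the chain and on its smallest stationary probabilities, so it can be large. Theorem 3 covers a complementary, high-dimensional regime. Our bound on the number of pixels it needs is at least exponential in $m$, and we have not tried to optimize it. Theorems 3 and 4 assume that exploration does not decay to zero.

## 6 Closing Remarks

With a consistent return model, the memoryless rate is the exact limit on compression in a non-degenerate bucket if CNC is to be consistent. Universal codes generically go past this limit, and can produce the worst available behavior. Selecting a state model for CNC by its online code length is therefore unsafe.

Two quantitative questions remain. One is the best constant in Theorem 1. The other is whether a background of size polynomial in the horizon suffices for Theorem 4.

## Appendix: Proofs

### Proof of Lemma 1

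For $s\in\mathcal S_c$, define
$$D_t(s)=\sum_{z'}\big(z'-Q(s,a)\big)\,\nu(z'\mid a)\,q_t^{z',a}(s).$$
If $\nu(z'\mid a)$ is replaced by $p_t^a(z')$, this becomes $(\hat Q_t(s,a)-Q(s,a))\sum_{z'}u_t^{z',a}(s)$. Since $\sum_{s,z'}u_t^{z',a}(s)\le1$ and $\sum_sq_t^{z',a}(s)\le1$, we get
$$\sum_{s\in\mathcal S_c}|D_t(s)|\le e_t+\Delta\zeta_t .$$

If $C_t\ne c$, then $q^c_t=q^c_{t-1}$ and there is nothing to prove. If $C_t=c$, no other bucket changes, so
$$D_t(s)-D_{t-1}(s)=\big(z-Q(s,a)\big)\,\nu(z\mid a)\,\big(q^c_t(s)-q^c_{t-1}(s)\big).$$
Take absolute values and sum over $\mathcal S_c$. ∎

### Proof of Theorem 1

We use summation by parts with the Poisson equation, a standard device in stochastic approximation (Benveniste, Métivier and Priouret 1990). Write $q_t=q_t^c$. For $s\in\mathcal S_c$, define a function on the snake chain by
$$f_s(W_t)=\mathbf 1\{C_t=c\}\Big(\frac{\mathbf 1\{S_t=s\}}{\nu(s\mid c)}-1\Big).$$
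It has mean zero under $\nu$. Almost surely, $C_t=c$ implies $S_t\in\mathcal S_c$. From $\ln x\le x-1$ and $\sum_sq_{t-1}(s)\le1$,
$$nG_n\ln2\le\mathbb E\sum_{t\le n}\sum_{s\in\mathcal S_c}q_{t-1}(s)f_s(W_t). \tag{5}$$

Let $\Pi$ be the transition matrix of the snake chain. The series $\phi_s=\sum_{j\ge1}\Pi^jf_s$ converges geometrically and satisfies $\Pi f_s=\phi_s-\Pi\phi_s$. Put $\Gamma=\max_s\|\phi_s\|_\infty$. Since $q_{t-1}$ is a function of $W_1,\dots,W_{t-1}$, for $t\ge2$ we have
$$\mathbb E\big[q_{t-1}(s)f_s(W_t)\big]=\mathbb E\big[q_{t-1}(s)\big(\phi_s(W_{t-1})-\phi_s(W_t)\big)\big].$$
Summing over $2\le t\le n$ gives
$$\mathbb E\Big[q_1(s)\phi_s(W_1)-q_n(s)\phi_s(W_n)+\sum_{t=2}^n\big(q_t(s)-q_{t-1}(s)\big)\phi_s(W_t)\Big].$$
The two boundary terms, and the term $t=1$ in (5), are bounded. Hence
$$nG_n\ln 2\le O(1)+\Gamma\sum_{t=2}^n\mathbb E\sum_{s\in\mathcal S_c}|q_t(s)-q_{t-1}(s)| .$$
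Consistency of $\rho_Z$ and bounded convergence give $\mathbb E\,\zeta_t\to0$. Lemma 1 now proves the claim with
$$\kappa=\frac{2\Gamma}{\gamma\,\nu(z\mid a)\ln2}.\qquad∎$$

### Proof of Theorem 2

Almost every kernel is positive, so we restrict attention to positive kernels. There are finitely many buckets, so we may fix $c=(z,a)$.

*Non-degeneracy.* Each $Q(s,a)$ is a polynomial in $\mu$. It is not constant, since it can approach both $\min\mathcal Z$ and $\max\mathcal Z$. So for almost every $\mu$ we have $Q(s,a)\ne z$ for all $s$.

*Dependence.* Watch the snake chain only at the times when $C_t=c$. This is a finite irreducible chain, whose stationary law is $\nu$ conditioned on $c$. Let $J(s,s')$ be the stationary law of two successive states entered in the bucket. It is positive, and both marginals equal $\nu(\cdot\mid c)$.

Stationary and hitting distributions solve nonsingular linear systems whose coefficients are polynomial in $\mu$. Hence, for a fixed $s$, the quantity $J(s,s)-\nu(s\mid c)^2$ is a rational function of $\mu$. We show that it is not identically zero.

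Let the rewards be independent and uniform. Let the state be redrawn uniformly with probability $\theta$ and otherwise stay unchanged. Then
$$v:=\nu(s\mid c)=\frac{\pi(a\mid s)}{\sum_{s'}\pi(a\mid s')}$$
lies in $(0,1)$ and does not depend on $\theta$. Given the past, the first step of each new block of $m$ steps belongs to $c$ with probability at least $|\mathcal R|^{-m}\min_{s'}\pi(a\mid s')$. So the time between entries has a geometric tail, uniformly in $\theta$. The probability of a redraw between two successive entries therefore tends to zero with $\theta$, and $J(s,s)\to v\ne v^2$.

It follows that for almost every $\mu$, the mutual information $I$ of $J$ is positive.

*Part (a).* Apply Definition 1 with $\Lambda(s,s')=J(s,s')/\nu(s\mid c)$. The ergodic theorem and bounded convergence give
$$\liminf G_n\ge\nu(c)\sum_{s,s'}J(s,s')\log\frac{\Lambda(s,s')}{\nu(s'\mid c)}=\nu(c)\,I>0 .$$
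Now apply Theorem 1.

*Part (b).* By concavity of the logarithm, the saving is at least $1-\lambda$ times that of $\mathrm{KT}_0$ plus $\lambda$ times that of $\mathrm{KT}_1$. This is at least $\lambda\nu(c)I-o(1)$.

For the error, the $\mathrm{KT}_0$ predictions converge to $\nu(s\mid z',a)$, and
$$\sum_{z'}(z'-Q(s,a))\,\nu(z'\mid a)\,\nu(s\mid z',a)=0.$$
Write $\hat Q_t(s,a)-Q(s,a)$ as a ratio using (1). Up to terms that vanish in probability, its numerator has absolute value at most $\lambda\Delta$, and its denominator is at least $(1-\lambda)\nu(s\mid a)$. Since $e_t\le\Delta$, we obtain $\limsup\bar e_n\le2\lambda\Delta/\min_s\nu(s\mid a)$. ∎

### Proof of Lemma 2

By stationarity and the Markov property,
$$h_{j+1}-h_j=H(\xi_{j+1}\mid\xi_0)-H(\xi_{j+1}\mid\xi_0,\xi_1)=I(\xi_1;\xi_{j+1}\mid\xi_0).$$
This is nonnegative, and by data processing it is non-increasing in $j$. If it vanished for some $j$, then $h_j=\lim_ih_i=H(\xi_0)$. This would make $\xi_j$ independent of $\xi_0$, contrary to assumption. ∎

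### Proof of Lemma 3

Let $\mathcal H_i$ consist of $X_0$ and the history through the arrival of $S_i$. It includes $R_{i-1}$ but not $A_i$. For $i=0$ it is just $X_0$.

Fix $c$ and $j$, and put $i=t-j$. The history $\mathcal H_i$ determines $S_1,\dots,S_i$, and also $C_l$ for $l\le i-m$. So $q_i^c$ is determined by $\mathcal H_i$ together with at most $m$ bits, namely $\mathbf 1\{C_l=c\}$ for $i-m<l\le i$. It is therefore one of at most $2^m$ sub-probability vectors, each a function of $\mathcal H_i$.

Given $\mathcal H_i$, the background $X_t$ has law $P^j(X_i,\cdot)$. Each of these vectors $q$ thus satisfies
$$\mathbb E\Big[\frac{\sum_bq(b,X_t)}{P^j(X_i,X_t)}\ \Big|\ \mathcal H_i\Big]\le\sum_{b,x}q(b,x)\le1 .$$
Bound $q_i^c$ by the sum of the vectors. Then sum over $c$ and $j$, using $\sum_j\omega_j=1$. ∎

### Proof of Lemma 4

Bucket $C_t$ receives no entry strictly between steps $t-\tau_t$ and $t$, so $q^{C_t}_{t-1}=q^{C_t}_{t-\tau_t}$. Keeping a single term of (3) gives $Y_t\ge\omega_{\tau_t}2^{\iota_{t,\tau_t}-L_t}$. Consequently
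$$(L_t-\iota_{t,\tau_t})^+\le L_t-\iota_{t,\tau_t}+\log(1+Y_t)+\log(1/\omega_{\tau_t}). \tag{6}$$

Keeping the term $j=\tau_t$ in $\Lambda_k$ gives
$$L_t^\circ-\iota_{t,\tau_t}\le\log(|\mathcal B||\mathcal Z|)+\log(1/\omega_{\tau_t}).$$
For the first entry of a bucket, the same bound holds with an extra $k\log|\Xi|$. There are at most $N$ such entries.

Within each bucket the gaps $\tau_t$ sum to at most $n$, so $\sum_{t\le n}\tau_t\le Nn$. By Jensen's inequality, the average of $\log(1/\omega_{\tau_t})$ is at most $2\log(1+N)$. By Jensen's inequality and Lemma 3, $\mathbb E\log(1+Y_t)\le\log(1+2^mN)$.

Together with (2), these bound the expected average of (6) by
$$\beta k+\Big[\log(|\mathcal B||\mathcal Z|)+4\log(1+N)+\log(1+2^mN)\Big]+\frac{Nk\log|\Xi|}{n}.$$
Choose $k_1$ so that the bracket is at most $\beta k_1$, and take $n_1\ge N\log|\Xi|/\beta$. ∎

### Proof of Theorem 3

Decrease $\eta$ if necessary, so that every entry of the base kernel is also at least $\eta$. Choose $T\ge m$ with $|\mathcal A|(1-\eta)^{T-m+1}\le\delta/4$, and set
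$$g=\min_{1\le j\le T}(h_{j+1}-h_j),\qquad \beta=\frac{\delta g\,\eta^{3m}}{48}.$$
Lemma 2 gives $g>0$. Take $n_0\ge\max(n_1,4T/\delta)$, so that the steps $t\le T$ form a fraction at most $\delta/4$.

Fix $t>T$. Let $\sigma_a=t-i$, where $i\le t-m$ is the latest index with $A_i=a$, and let $\sigma_a=\infty$ if there is none. Call $c_a=(\mathrm{Last}_t(a),a)$ the *fresh* bucket of $a$.

**Step 1: three bad events.**

- $E_1$: some action has $\sigma_a>T$.
- $E_2$: either $Y_t>\omega_{T+1}2^{gk/4}$, or $\iota_{t,j+1}-\iota_{t,j}<3gk/4$ for some $1\le j\le T$.
- $E_3$: for some $a$ and $b$, we have $\sigma_a\le T$ and $u^{c_a}_{t-m}(b,X_t)<2^{-\iota_{t,\sigma_a}-gk/4}$.

By exploration, $\mathbb P(E_1)\le\delta/4$. By Lemma 3, Markov's inequality and the law of large numbers, $\mathbb P(E_2)\le\delta/4$ for all $k\ge k_0$, for a suitable $k_0\ge k_1$. This $k_0$ does not depend on $t$, the agent or the models, because the background is stationary and the bound in Lemma 3 is uniform.

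**Step 2: outside these events, (4) holds.** Fix $a$ and $b$, and write $\sigma=\sigma_a$. A bucket $(z,a)\ne c_a$ receives no entry from steps $t-\sigma,\dots,t-m$. Hence $q^{z,a}_{t-m}=q^{z,a}_{t-\sigma-1}$. By (3),
$$\sum_{z\ne\mathrm{Last}_t(a)}u^{z,a}_{t-m}(b,X_t)\le\frac{Y_t}{\omega_{\sigma+1}}\,2^{-\iota_{t,\sigma+1}}\le2^{-\iota_{t,\sigma}-gk/2}\le2^{-gk/4}\,u^{c_a}_{t-m}(b,X_t).$$
Since $\beta\le g/4$, equation (1) gives (4).

**Step 3: $E_3$ is rare.** The difficulty is that $E_3$ concerns predictions that may never be used for encoding. We show that each is used with probability bounded below.

Let $\mathcal V$ be generated by the entire background sequence, $\mathcal H_{t-m}$, $A_{t-m}$ and the rewards $R_{t-m},\dots,R_{t-1}$. It determines all the weights $u_{t-m}$, all $\sigma_a$ and $c_a$, and the event $E_3$. For fixed $a,b,z$, define
$$F_{a,b,z}=\{A_i\ne a\text{ for }t-m<i<t\}\cap\{B_t=b\}\cap\{C_t=(z,a)\}.$$
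We claim that
$$\mathbb P(F_{a,b,z}\mid\mathcal V)\ge\eta^{3m}. \tag{7}$$

The background evolves autonomously, so conditioning on all of it leaves the conditional laws of actions and base transitions unchanged. Condition on it, on $\mathcal H_{t-m}$ and on $A_{t-m}$, and fix any $r\in\mathcal R^m$. The event $\{(R_{t-m},\dots,R_{t-1})=r\}\cap F_{a,b,z}$ is guaranteed by the following requirements:

- the transitions at steps $t-m,\dots,t-1$ give rewards $r$, and the last one leads to $b$;
- the actions at steps $t-m+1,\dots,t-1$ differ from $a$, and $A_t=a$;
- the transitions at steps $t,\dots,t+m-1$ give a fixed sequence of rewards with sum $z$.

These constrain $3m$ draws. Each constraint has conditional probability at least $\eta$ given everything earlier, where we use $|\mathcal A|\ge2$. So the event has probability at least $\eta^{3m}$. Dividing by the probability of $r$, which is at most 1, proves (7).

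On $E_3$, choose the first witness $(a,b)$ in some fixed order, and let $z=\mathrm{Last}_t(a)$. This choice is $\mathcal V$-measurable. If $F_{a,b,z}$ occurs, no model belonging to $a$ is updated by steps $t-m+1,\dots,t-1$. Then $\tau_t=\sigma_a$ and
$$L_t=-\log u^{c_a}_{t-m}(b,X_t)>\iota_{t,\tau_t}+gk/4 .$$
Therefore
$$\mathbb E\,(L_t-\iota_{t,\tau_t})^+\ge\mathbb P(E_3)\,\eta^{3m}\,gk/4 .$$
By Lemma 4, the sum of $\mathbb P(E_3)$ over $T<t\le n$ is at most $12\beta n/(g\eta^{3m})=\delta n/4$.

The first $T$ steps and the three bad events each account for an expected fraction at most $\delta/4$ of the steps. ∎

### Proof of Theorem 4

Put $\delta'=\delta/6$. Choose $T\ge m$ with $2(1-\varepsilon/2)^{T-m+1}\le\delta'$, and let $\alpha=\delta'/T$.

We construct a base MDP in which each state $b$ has a *trap* action $f(b)$. Barring a glitch, the trap pays at most $\alpha$ and the other action pays at least $1-\alpha$. Glitches occur independently with probability $\alpha$, and draw the next base state and reward uniformly. We will arrange that for $t>T$, with probability at least $1-3\delta'$,
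$$f(B_t)\text{ is the unique maximizer of }\mathrm{Last}_t(\cdot). \tag{8}$$

Call step $t>T$ *regular* if both actions occur among steps $t-T,\dots,t-m$, and no glitch occurs in steps $t-T,\dots,t-1$. This has probability at least $1-2\delta'$.

**Horizon one.** Use the lamp, with $f(0)=\text{WAIT}$ and $f(1)=\text{FLIP}$. At a regular step, the last flip set the lamp equal to its reward, and the later waits left it unchanged. Thus $\mathrm{Last}_t(\text{FLIP})=B_t$, while $\mathrm{Last}_t(\text{WAIT})\in\{\alpha,1-\alpha\}$. This gives (8).

**General horizon.** Take an integer $d\ge T^2/\delta'$. The *low* rewards are $j\alpha/d$ and the *high* rewards are $1-j\alpha/d$, for $0\le j<d$. A base state is a list of $T$ action-reward pairs, read as a record of the last $T$ steps.

If the list contains a complete $m$-step return for both actions, and the latest such returns differ, let $f(b)$ be the action with the larger one. Otherwise let $f(b)$ be the first action. The trap pays a uniformly random low reward, and the other action pays a uniformly random high reward. The new pair is appended to the list and the oldest is dropped.

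At a regular step the record is correct, so (8) can fail only through a tie. For $i<j$, condition on everything before the draw of $R_{j+m-1}$. This fixes $Z_i$ and all the other terms of $Z_j$. The remaining reward takes any given value with probability at most $1/d$, so $\mathbb P(Z_i=Z_j)\le1/d$. A union bound over pairs in the window bounds the probability of a tie by $T^2/d\le\delta'$. This gives (8).

**Parts (a) and (b).** Add $k$ pixels that start uniformly at random and flip with probability $1/4$. The resulting MDP is positive. The non-trap action has expected reward at least $(1-\alpha)^2\ge1-\delta$, which proves (a).

Apply Theorem 3 with $\eta=\varepsilon/2$ and $\delta'$ in place of $\delta$. Take $k\ge k_0$ large enough that $\Delta2^{-\beta k}$ is less than half the smallest gap in $\mathcal Z$. This choice does not depend on $\rho_S$.

Every universal $\rho_S$ satisfies (2) for all large $n$. Whenever (4) and (8) both hold, the greedy action is the trap. At each step,
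$$\mathbb E\,R_t\le\mathbb P\big(\text{the greedy action is not }f(B_t)\big)+\varepsilon/2+2\alpha .$$
The limit superior of the expected average reward is therefore at most $4\delta'+\varepsilon/2+2\alpha\le\varepsilon/2+\delta$.

**Part (c).** For $m=1$, the value $Q$ does not depend on the policy, and $Q(S_t,\text{FLIP})$ is within $\alpha$ of $1-B_t$. At a regular step where (4) holds, $\hat Q_{t-1}(S_t,\text{FLIP})$ is within $\alpha$ of $B_t$. The error is then at least $1-2\alpha\ge1-\delta$. Such steps have expected frequency at least $1-3\delta'-o(1)$.

**Part (d).** By positivity and exploration, every triple $(s,z,a)$ occurs infinitely often, almost surely. Write $n(\cdot)$ for counts. With $\mathrm{KT}_0$ for both models, $u^{z,a}_t(s)$ is proportional, as a function of $z$, to
$$\Big(n(s,z,a)+\tfrac12\Big)\,\frac{n(z,a)+1/2}{n(z,a)+|\mathcal S|/2}.$$
The second factor tends to 1. The rewards at successive visits to $(s,a)$ are i.i.d., so $\hat Q_t\to Q$ almost surely.

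The trap has value at most $2\alpha$, and the other action has value at least $1-2\alpha>2\alpha$. So the greedy action is eventually never the trap. By bounded convergence, the limit inferior of the expected average reward is at least $(1-\varepsilon/2)(1-2\alpha)\ge1-\varepsilon/2-\delta$. ∎
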